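\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\vev}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tav}{\tau_{\mathrm{av}}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\Gc}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An astroid bounds the spectra of large random matrices with real reciprocal correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask where the eigenvalues of a large random matrix can lie when each pair of reciprocal elements has its own correlation. Let the pairs be independent and centered, with variances at most $1/N$, real covariances between $a/N$ and $b/N$, and a moment bound of order above four. We prove that all eigenvalues are asymptotically confined to the union of the ellipses that the elliptic law assigns to the constant correlations in $[a,b]$. This union always lies in the astroid $|x|^{2/3}+|y|^{2/3}\le 2^{2/3}$. For complex Gaussian matrices with all variances $1/N$ and $-1<a\le b<1$, we also prove that the limiting spectrum covers the intersection of the same ellipses, and that differences between the mean correlations of the rows can only move its right edge beyond the elliptic-law value. The union and the intersection are both optimal.
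\end{abstract}

\maketitle

The stability of a large ecological or neural network is often estimated from a few statistics of its connections \cite{may,scs,allesina}. One of these is the correlation $t$ between a connection and its reverse. If all connections have variance $1/N$ and all pairs of nodes share the same real $t$, the elliptic law \cite{girko,sommers,nguyen} states that the eigenvalues uniformly fill
\begin{equation}
E_t=\{\zeta+t\bar\zeta:\ |\zeta|\le1\},
\end{equation}
the ellipse with semiaxes $1+t$ and $1-t$. Under a fourth-moment condition there are no outliers \cite{orourke}. At $t=\pm1$ the ellipse collapses to a segment carrying the semicircle law. The elliptic law has recently been extended to symmetric doubly stochastic variance profiles, still with a common correlation \cite{hansong}.

Kuczala and Sharpee \cite{ks} let the correlation depend on the pair. They derived self-consistent equations for the spectrum and found that its boundary need not be an ellipse. Block models produce many different shapes \cite{grilli,patil}. Erd\H{o}s, Kr\"uger and Renfrew \cite{ekr} proved that such equations confine the eigenvalues, for primitive variance profiles and piecewise H\"older covariance profiles with correlations bounded away from one in modulus. These descriptions are implicit and must be solved for each profile. The closest explicit general result is due to Poley, Galla and Baron \cite{poley}, who computed the boundary to second order around a constant profile.

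Here we ask what is common to all profiles. If the correlations are only known to lie in an interval, which points of the plane can the spectrum reach, and which must it cover? We determine the first set for bounded gains and the second for Gaussian matrices with equal gains. The profile need not be smooth, block structured or nearly constant. To our knowledge neither set has been identified before.

The model is a network of $N$ nodes with dynamics $\dot{\mathbf s}=-\mathbf s+gJ\mathbf s$, where $g>0$ and $J$ is real or complex. The pairs $(J_{ij},J_{ji})$, $i\le j$, are independent and centered, and $\vev{|\sqrt N J_{ij}|^{4+\kappa}}$ is bounded uniformly in $i,j,N$ for some $\kappa>0$. Angle brackets denote the ensemble average. For $i\ne j$ we assume
\begin{equation}
N\vev{|J_{ij}|^2}=g_{ij}^2\le1,\qquad N\vev{J_{ij}J_{ji}}=\tau_{ij}\in[a,b],
\label{eq:model}
\end{equation}
with fixed $-1\le a\le b\le1$. Our $\tau_{ij}$ is the product $\tau_{ij}g_{ij}g_{ji}$ of Ref.~\cite{ks}. Both profiles may depend arbitrarily on $N$. We give $\tau_{ii}$ any value in $[a,b]$ and write
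\begin{equation}
\tau_i=\frac1N\sum_j\tau_{ij},\qquad
\tav=\frac1N\sum_i\tau_i,\qquad
V=\frac1N\sum_i(\tau_i-\tav)^2 .
\end{equation}

\medskip\noindent\textbf{Theorem 1.}
\emph{Under these assumptions, for every $\Delta>0$, with probability tending to one all eigenvalues of $J$ lie within distance $\Delta$ of}
\begin{equation}
U=\bigcup_{a\le t\le b}E_t\ \subseteq\ \{x+iy:\ |x|^{2/3}+|y|^{2/3}\le2^{2/3}\}.
\label{eq:union}
\end{equation}
\emph{The two sets coincide when $[a,b]=[-1,1]$. If $\max_i|\tau_i-t|\to0$ for some $t$, then $U$ can be replaced by $E_t$.}
\medskip

For bounds in the opposite direction we take the complex Gaussian ensemble with unit gains,
\begin{equation}
J_{ij}=\sqrt{\frac{1+\tau_{ij}}2}\,W_{ij}+i\sqrt{\frac{1-\tau_{ij}}2}\,W'_{ij},
\label{eq:gauss}
\end{equation}
where $W,W'$ are independent GUE matrices with elements of variance $1/N$.

\medskip\noindent\textbf{Theorem 2.}
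\emph{Let $J$ be given by (\ref{eq:gauss}), with $-1<a\le b<1$. Every sequence $N\to\infty$ has a subsequence along which $\tav$ and $V$ converge and the empirical eigenvalue distribution converges weakly, in probability, to a deterministic measure $\rho$. Every such limit satisfies}
\begin{equation}
E_a\cap E_b=\bigcap_{a\le t\le b}E_t\ \subseteq\ \supp\rho
\label{eq:inter}
\end{equation}
\emph{and}
\begin{equation}
\max(\supp\rho\cap\mathbb R)\ \ge\ \lim\,(1+\tav+V/8).
\label{eq:edge}
\end{equation}
\emph{In particular, for every $\Delta>0$, with probability tending to one $J$ has an eigenvalue with real part at least $1+\tav+V/8-\Delta$.}
\medskip

Constant profiles are admissible and fill $E_t$. Hence no smaller closed set can replace $U$, and no larger set can replace $E_a\cap E_b$.

The derivation proceeds as follows. We first show that the self-consistent equations become linear when the nodes are weighted by the solution itself. This gives an exact identity, in which a general profile appears as an average over constant ones. We then derive three inequalities, corresponding to (\ref{eq:union}), (\ref{eq:inter}) and (\ref{eq:edge}), and discuss examples. The Appendix proves one auxiliary bound and transfers the inequalities to the eigenvalues of $J$.

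For a vector $f$ let $[f]=N^{-1}\sum_if_i$, $\|f\|_1=[|f|]$ and $\|f\|_2=[|f|^2]^{1/2}$. Products and quotients of vectors are taken elementwise. The operator $(Tf)_i=N^{-1}\sum_j\tau_{ij}f_j$ obeys
\begin{equation}
|(Tf)_i|\le\|f\|_1 .
\label{eq:T}
\end{equation}
For equal gains, the equations of Ref.~\cite{ks} at the point $z=x+iy$ take the form
\begin{equation}
c_i=\frac{\bar w_i}{q_i},\qquad w_i=z-(Tc)_i,\qquad q_i=|w_i|^2+v^2>0,
\label{eq:self}
\end{equation}
together with one more equation for the scalar $v\ge0$. For now we treat $v$ as a parameter. We call a solution of (\ref{eq:self}) \emph{exterior} if
\begin{equation}
m\equiv[1/q]<1 .
\end{equation}
For unit gains, the boundary condition of Ref.~\cite{ks} is $v=0$, $m=1$.

Given an exterior solution, introduce the probability weights $p_i=1/(Nmq_i)$, the inner product $(f,h)=\sum_ip_i\bar f_ih_i$ with norm $\|\cdot\|_p$, and the operator
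\begin{equation}
(Sf)_i=m\sum_j\tau_{ij}p_jf_j .
\end{equation}
This operator is real and self-adjoint, and $\|S\|\le m<1$. A similar symmetrization is standard for Hermitian matrices \cite{aek}. Since $Tc=S\bar w$, Eq.~(\ref{eq:self}) reads $w+S\bar w=z\one$, where $\one$ is the vector of ones. Its real and imaginary parts decouple:
\begin{equation}
\re w=x\,(1+S)^{-1}\one,\qquad \im w=y\,(1-S)^{-1}\one .
\label{eq:linear}
\end{equation}
The definition of the weights gives $m\|w\|_p^2=[|w|^2/q]=1-mv^2$. Let $\nu$ be the spectral measure of $S$ in the unit vector $\one$. Computing $\|w\|_p^2$ from (\ref{eq:linear}), we obtain our basic identity,
\begin{equation}
\frac1m-v^2=\int\phi_z(t)\,d\nu(t),\qquad
\phi_z(t)\equiv\frac{x^2}{(1+t)^2}+\frac{y^2}{(1-t)^2}.
\label{eq:identity}
\end{equation}
For $|t|<1$, the condition $\phi_z(t)\le1$ says exactly that $z\in E_t$. The function $\phi_z$ is convex on $(-1,1)$, which already gives the equality in (\ref{eq:inter}).

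\paragraph{The union of ellipses}
The mean of $\nu$ is $(\one,S\one)=mt$, where
\begin{equation}
t=\sum_{i,j}p_i\tau_{ij}p_j\in[a,b].
\label{eq:mean}
\end{equation}
For $v=0$, Jensen's inequality in (\ref{eq:identity}) gives $m\phi_z(mt)\le1$. Equivalently, $z=m^{-1/2}\zeta+tm^{1/2}\bar\zeta$ for some $|\zeta|\le1$. Comparing $z$ with the point $\zeta+t\bar\zeta$ of $E_t$, we find that every exterior solution with $v=0$ obeys
\begin{equation}
\dist(z,U)\le m^{-1/2}-m^{1/2}.
\label{eq:outer}
\end{equation}
Thus the boundary value $m=1$ cannot be approached outside $U$.

To identify the union over all correlations, note that for $xy\ne0$ the minimum of $\phi_z$ occurs at $(1+t)/(1-t)=|x/y|^{2/3}$ and equals $(|x|^{2/3}+|y|^{2/3})^3/4$. On the axes, the segments $E_{\pm1}$ reach $|z|=2$. The union over $[-1,1]$ is therefore the astroid in (\ref{eq:union}).

\paragraph{The intersection of ellipses}
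We also have the reverse bound
\begin{equation}
\int\phi_z\,d\nu\le\max\{\phi_z(ma),\phi_z(mb)\}.
\label{eq:reverse}
\end{equation}
When $a=-b$ this follows from convexity, because $\|S\|\le mb$. For other intervals $\nu$ can have mass outside $[ma,mb]$, and a different argument is needed (see Appendix). For $|t|<1$ we have
\[
1\pm mt-\sqrt m\,(1\pm t)=(1-\sqrt m)(1\mp t\sqrt m)\ge0,
\]
so $m\phi_z(mt)\le\phi_z(t)$. By (\ref{eq:identity}) and (\ref{eq:reverse}), when $-1<a\le b<1$ every exterior solution obeys
\begin{equation}
1-v^2\le\max\{\phi_z(a),\phi_z(b)\}.
\label{eq:inner}
\end{equation}
Hence an interior point of $E_a\cap E_b$ admits no exterior solution with small $v$.

\paragraph{The right edge}
On the real axis we will need to handle approximate solutions. Let $0\le x\le2$ and $0\le\eta\le1$. Suppose that $u$ is a vector with $0<u_i\le3+\eta$, and that $c=1/u$ satisfies
\begin{equation}
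[c^2]\le1,\qquad \|u+Tc-x\one\|_2\le\eta .
\label{eq:approx}
\end{equation}
We claim that, with an absolute constant in the error term,
\begin{equation}
x\ge1+\tav+V/8-O(\eta).
\label{eq:real}
\end{equation}

Put $\gamma=[c]$, so that $1/4\le\gamma\le1$. Define $f=\one-c/\gamma$ and $D=\gamma[uf^2]=\gamma[u]-1$, so that $0\le D\le3$. The Cauchy--Schwarz inequality gives $\|f\|_1^2\le[c][uf^2]=D$. By (\ref{eq:approx}), $[Tc]=x-[u]+O(\eta)$ and $[c\,Tc]=x\gamma-1+O(\eta)$. Therefore
\[
D\ \ge\ [f\,Tf]=\tav-\frac{2[Tc]}\gamma+\frac{[c\,Tc]}{\gamma^2}
=\tav-\frac x\gamma+\frac{1+2D}{\gamma^2}+O(\eta).
\]
Solving for $x$ and using $1/\gamma\ge1$, we get
\begin{equation}
x-1-\tav\ \ge\ (1-\gamma)(1-\tav)+\frac{2-\gamma^2}{\gamma}\,D-O(\eta).
\label{eq:excess}
\end{equation}
Both main terms on the right are nonnegative. If $\gamma\le3/4$, the first is at least $V/8$, because $V\le1-\tav^2\le2(1-\tav)$.

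Suppose instead that $\gamma>3/4$. Since $u=uf+\one/\gamma$, the vector of row means $T\one=Tf+Tc/\gamma$ equals $Tf-uf/\gamma$, plus a constant vector, plus an error of norm $O(\eta)$. Also $\|Tf\|_2^2\le D$ and $\|uf\|_2^2\le(3+\eta)D/\gamma$. Using $(A+B)^2\le3A^2+\frac32B^2$, we find
\[
V\le3D+\frac{9D}{2\gamma^3}+O(\eta)
\le\frac{3\gamma^2+9/2}{\gamma^3}\,D+O(\eta)
\le8\,\frac{2-\gamma^2}{\gamma}\,D+O(\eta).
\]
The last step follows from $(2\gamma^2-1)(8\gamma^2-9)\le0$. The second term of (\ref{eq:excess}) now gives (\ref{eq:real}).

\paragraph{Examples}
Take a Wigner matrix $W$ with variances $1/N$ that satisfies our moment condition, and flip any prescribed set of signs: $J_{ij}=\sigma_{ij}W_{ij}$ with deterministic $\sigma_{ij}=\pm1$. Then $\tau_{ij}=\sigma_{ij}\sigma_{ji}$. Flipping whole columns gives the pseudo-Hermitian model of Feinberg and Riser \cite{riser}. Theorem 1 confines the spectrum to the astroid for every pattern. The astroid has area $3\pi/2$. By comparison, the norm bound gives a disk of area $4\pi$, and the numerical range gives the square $|x|+|y|\le2$, of area $8$.

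The astroid is optimal even among sign patterns. Take $W$ real Gaussian, keep the signs on and above the diagonal, and draw those below it independently with mean $t\in(-1,1)$. By the almost sure elliptic law \cite{nguyen} and Fubini's theorem, the spectrum fills $E_t$ for almost every pattern.

For the network dynamics, Theorem 1 gives stability with probability tending to one, for every admissible profile, whenever
\begin{equation}
g(1+b)<1 .
\end{equation}
This threshold is sharp, including for negative $b$. Conversely, the networks of Theorem 2 are unstable if $\liminf g(1+\tav+V/8)>1$. For those networks, inserting the mean correlation into the elliptic law never overestimates the right edge. The estimate is asymptotically exact when all row means are equal, and too low whenever $V$ stays bounded away from zero. For nearly constant profiles with unit gains, Ref.~\cite{poley} predicts an edge at $1+\tav+(5-\tav)V/2$. Equation (\ref{eq:edge}) shows that a destabilizing shift of at least a fixed multiple of $V$ persists at any strength of heterogeneity. We do not claim that the constant $1/8$ is optimal.

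The proof of Theorem 1 uses the interval $[a,b]$ only through (\ref{eq:mean}). It therefore suffices that $|\tau_{ij}|\le1$ and that (\ref{eq:mean}) hold for every probability vector $p$. For instance, suppose that the graph of positively correlated pairs has no clique on $k+1$ nodes, and set $\tau_{ii}=0$. The Motzkin--Straus theorem \cite{motzkin} bounds the sum of $p_ip_j$ over ordered adjacent pairs by $1-1/k$. All eigenvalues then have real part at most $2-1/k+o(1)$.

Two hypotheses of Theorem 1 cannot be dropped. The covariances must be real, since $e^{i\theta}W$ has eigenvalues near $2e^{i\theta}$. Also, the bound on individual variances cannot be replaced by a bound on their row and column sums. To see this we use a block version of the Feinberg--Zee hopping chain \cite{hopping}. Take seven populations of sizes $1\ll n_1\ll\dots\ll n_7$. Let $X_k$ be independent $n_{k+1}\times n_k$ matrices of independent Gaussians with variance $1/n_{k+1}$. Place $X_k$ in block $(k+1,k)$, $(-1)^kX_k^\dagger$ in block $(k,k+1)$, and zeros elsewhere. All row and column sums of the variances are at most $1+o(1)$. Each $X_k$ is within $o(1)$ of an isometry. Up to a unitary change of basis and an error of norm $o(1)$, the matrix is thus a direct sum of copies of seven fixed tridiagonal matrices. The largest of them has characteristic polynomial $z^3(z^4+2)$. The resolvent of the direct sum is uniformly bounded on any small fixed circle around $2^{1/4}e^{i\pi/4}$, so the random matrix has eigenvalues converging to this point. The astroid meets that ray at $|z|=1$.

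In summary, the elliptic law gives sharp bounds even for matrices that do not obey it. Under (\ref{eq:model}), no arrangement of the correlations takes an eigenvalue beyond the ellipses of the constant correlations in the same range. For Gaussian matrices with unit gains and correlations bounded away from $\pm1$, no arrangement vacates a point common to those ellipses, and none improves on the stability of the uniform arrangement with the same mean. Both conclusions apply when the detailed correlation structure of a network is unknown.

\appendix
\section{Appendix}

\paragraph{Proof of the reverse bound (\ref{eq:reverse})}
Write $[ma,mb]=[\mu-r,\mu+r]$, so that $|\mu|+r<1$. Then $S=\mu\Pi+M$, where $\Pi$ is the orthogonal projection onto $\one$ and $M$ is self-adjoint. The kernel of $M$ with respect to the weights $p$ is bounded by $r$, so $\|M\|\le r$. The case $r=0$ is immediate, and we assume $r>0$. Put
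\[
\alpha=\frac1{1+r},\qquad\beta=\frac1{1-r},\qquad
e_\pm=(\one,(1\pm M)^{-1}\one)\in[\alpha,\beta].
\]
Note that $|\mu|\beta<1$ and $(1\pm S)^{-1}\one=(1\pm M)^{-1}\one/(1\pm\mu e_\pm)$. For $|s|\le r$,
\[
\frac{1-r^2}{(1+s)^2}\le\frac2{1+s}-1,\qquad
\frac1{1+s}+\frac1{1-s}\le\alpha+\beta .
\]
The spectral theorem for $M$ therefore gives
\begin{equation}
\|(1\pm S)^{-1}\one\|_p^2\le\frac{h_{\pm\mu}(e_\pm)}{1-r^2},\qquad
e_++e_-\le\alpha+\beta,\qquad
h_\mu(e)\equiv\frac{2e-1}{(1+\mu e)^2}.
\label{eq:h}
\end{equation}
At $e=\alpha$ and $e=\beta$, the function $h_\mu/(1-r^2)$ equals $(1+mb)^{-2}$ and $(1+ma)^{-2}$ respectively. The corresponding values of $h_{-\mu}/(1-r^2)$ are $(1-ma)^{-2}$ and $(1-mb)^{-2}$.

The following calculations hold for either sign of $\mu$. Direct expansion gives
\[
h_\mu(e)-h_\mu(e')=\frac{(e-e')\,n_\mu(e,e')}{(1+\mu e)^2(1+\mu e')^2},\qquad
n_\mu(e,e')=2+2\mu+\mu^2(e+e'-2ee').
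\]
Since $\alpha>1/2$, the function $n_\mu$ is nonincreasing in both arguments on $[\alpha,\beta]^2$. Its minimum there is
\[
n_\mu(\beta,\beta)=2(1+\mu\beta)(1-r\mu\beta)>0 .
\]
Thus $h_\mu$ is increasing, and we can define an increasing function $\theta_\mu:[\alpha,\beta]\to[0,1]$ by $h_\mu=(1-\theta_\mu)h_\mu(\alpha)+\theta_\mu h_\mu(\beta)$. For $\alpha<e<\beta$,
\begin{equation}
\frac{\theta_\mu(e)}{1-\theta_\mu(e)}
=\frac{e-\alpha}{\beta-e}\left(\frac{1+\mu\beta}{1+\mu\alpha}\right)^2
\frac{n_\mu(e,\alpha)}{n_\mu(e,\beta)} .
\label{eq:odds}
\end{equation}
The last factor satisfies
\[
\frac{n_\mu(e,\alpha)}{n_\mu(e,\beta)}
=1+\frac{\mu^2(\beta-\alpha)(2e-1)}{n_\mu(e,\beta)}
\le1+\frac{\mu^2(\beta-\alpha)(2\beta-1)}{n_\mu(\beta,\beta)}
\le\frac{1-\mu^2\alpha^2}{1-\mu^2\beta^2}.
\]
Using $2\beta-1=(1+r)/(1-r)$ and $\alpha+\beta=2/(1-r^2)$, the final inequality reduces to $(1+r)^2(1-\mu\beta)\le4(1-r\mu\beta)$. This is linear in $\mu\beta$ and holds at $\mu\beta=\pm1$, so it holds in between.

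Now multiply (\ref{eq:odds}) for $(\mu,e)$ by (\ref{eq:odds}) for $(-\mu,\alpha+\beta-e)$. The first factors cancel, and the bound just proved makes the product at most one. Hence $\theta_\mu(e)+\theta_{-\mu}(\alpha+\beta-e)\le1$, and by continuity this holds at the endpoints too. Set $\theta=\theta_\mu(e_+)$. Monotonicity and (\ref{eq:h}) give $\theta_{-\mu}(e_-)\le1-\theta$. The same $\theta$ therefore works for both signs in
\[
\|(1\pm S)^{-1}\one\|_p^2\le\frac{\theta}{(1\pm ma)^2}+\frac{1-\theta}{(1\pm mb)^2}.
\]
Multiplying by $x^2$ and $y^2$ and adding gives $\int\phi_z\,d\nu\le\theta\phi_z(ma)+(1-\theta)\phi_z(mb)$, which implies (\ref{eq:reverse}).

\paragraph{Existence of the solution outside $U$}
Here $v=0$, so (\ref{eq:self}) reads $c=1/(z-Tc)$ and $m=\|c\|_2^2$. The set $U$ is compact and star-shaped about the origin, so $\Omega=\mathbb C\setminus U$ is open and connected. As in Ref.~\cite{ekr}, we continue the solution from infinity. Fix $N$, and let $\Omega_0$ be the set of points of $\Omega$ that have an exterior solution.

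Two exterior solutions at the same point satisfy $c-c'=cc'\,T(c-c')$. By (\ref{eq:T}), $\|c-c'\|_1\le\|c\|_2\|c'\|_2\|c-c'\|_1$, so they coincide. Likewise $\|c^2\,Tf\|_1\le m\|f\|_1$, so the Jacobian $1-\diag(c^2)T$ is invertible. By the implicit function theorem, $\Omega_0$ is open and $c$ is holomorphic on it. It contains every $z$ with $|z|\ge3$, because there $c\mapsto1/(z-Tc)$ is a contraction of the set $\max_i|c_i|\le1/2$. Finally, suppose that $z_n\in\Omega_0$ converge to $z\in\Omega$. By (\ref{eq:outer}), $m(z_n)$ stays bounded away from one, so a subsequence of $c(z_n)$ converges to an exterior solution at $z$. Hence $\Omega_0=\Omega$.

For each $\Delta>0$ there are constants $m_\Delta<1$ and $C_\Delta$, independent of $N$ and of the profile, such that
\begin{equation}
m(z)\le m_\Delta,\qquad\max_i|c_i(z)|\le C_\Delta\qquad\text{whenever }\dist(z,U)\ge\Delta .
\label{eq:uniform}
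\end{equation}
The first bound follows from (\ref{eq:outer}). For the second, every $w_i=1/c_i$ is holomorphic and zero-free on $\Omega$, with $|w_i(z)-z|\le1$. If the bound failed, a sequence of such functions would tend to zero along points of the compact set $\{|z|\le2,\ \dist(z,U)\ge\Delta\}$. By Montel's theorem, a subsequence would converge locally uniformly to a function $w$ with a zero in $\Omega$. Hurwitz's theorem would then force $w\equiv0$, contradicting $|w(z)-z|\le1$.

\paragraph{Proof of Theorem 1}
Fix $0<\chi<1/2-2/(4+\kappa)$. With probability tending to one, no element of $J$ exceeds $N^{-\chi}$ in modulus. The contributions of larger values to $\vev{|J_{ij}|}$ and $\vev{|J_{ij}|^2}$ are $O(N^{-2})$. We discard these values, recenter, and set the diagonal to zero. This changes $J$ by a matrix whose norm tends to zero in probability. The new matrix $X$ has independent centered pairs, variances at most $1/N$, elements of size $O(N^{-\chi})$, and $N\vev{X_{ij}X_{ji}}=\tau_{ij}+o(1)$ uniformly for $i\ne j$.

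We next recall the free model, whose moments are the sums of planar diagrams. Choose matrices $B_k$ so that $\sum_kB_k\xi_k$, with independent real standard Gaussians $\xi_k$, has the same covariances of real and imaginary parts as $X$. Let $\ell_k$ be the creation operators on the full Fock space, which obey $\ell_k^\dagger\ell_l=\delta_{kl}$. The free model is
\begin{equation}
X_\free=L_++L_-,\qquad L_+=\sum_kB_k\otimes\ell_k,\qquad L_-=\sum_kB_k\otimes\ell_k^\dagger .
\label{eq:free}
\end{equation}
This representation is a standard tool for norm estimates \cite{lehner}.

Let $\dist(z,U)\ge\Delta$, and put $C=\diag c(z)$ with the solution constructed above. We use this solution whether or not the gains are equal. Independence of the pairs makes $\vev{XCX}$, $\vev{X^\dagger|C|^2X}$ and $\vev{X|C|^2X^\dagger}$ diagonal. Hence
\[
L_-CL_+=\vev{XCX}=\diag(Tc)+o(1),
\]
\[
\|CL_+\|^2=\|\vev{X^\dagger|C|^2X}\|\le m,\qquad
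\|L_-C\|^2=\|\vev{X|C|^2X^\dagger}\|\le m .
\]
The same computation with $C=1$ gives $\|X_\free\|\le2$. Since $C^{-1}+\diag(Tc)=z$, we have the factorization
\begin{equation}
(1-L_-C)\,C^{-1}(1-CL_+)=z-X_\free+o(1),
\label{eq:factor}
\end{equation}
with the error measured in operator norm. By (\ref{eq:uniform}), the left side has an inverse of norm at most $C_\Delta(1-\sqrt{m_\Delta})^{-2}$. So for large $N$, the operator $z-X_\free$ has an inverse bounded uniformly in $N$ and $z$.

We return to the random matrix through the sharp matrix concentration theorem of Brailovskaya and van Handel \cite{bvh}, which builds on Ref.~\cite{bbvh}. We need the following special case. Let $H=H_0+\sum_nY_n$ be a $d\times d$ Hermitian matrix, where $H_0$ is deterministic and the $Y_n$ are independent, centered and Hermitian. Suppose that $\|\vev{(H-H_0)^2}\|\le1$, that $\|Y_n\|\le\omega_1\le1$, and that the covariance matrix of the $d^2$ elements has norm at most $\omega_2^2\le1$. Then, with probability at least $1-2d^{-2}$, the spectrum of $H$ lies within $O((\omega_1^{1/3}+\omega_2^{1/2})\log d)$ of the spectrum of $H_0+(H-H_0)_\free$. The implied constant is universal.

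We apply this to the Hermitization \cite{fz}
\begin{equation}
H=\begin{bmatrix}0&X-z\\(X-z)^\dagger&0\end{bmatrix},
\label{eq:herm}
\end{equation}
with one summand for each pair of nodes. Here $\omega_1=O(N^{-\chi})$ and $\omega_2=2N^{-1/2}$. Taking $z=0$ gives $\|X\|\le3$ with probability tending to one. For each $z$ with $\dist(z,U)\ge\Delta$, the least singular value of $X-z$ exceeds a positive constant independent of $z$ and $N$, again with probability tending to one. Singular values are 1-Lipschitz in $z$, so a finite net in the disk $|z|\le4$ gives such a bound for all these $z$ simultaneously. Since $\|J-X\|\to0$ in probability, $J$ has no eigenvalue among them.

If $\max_i|\tau_i-t|\to0$, we take $\dist(z,E_t)\ge\Delta$ and use the solution for the constant profile $t$. By uniqueness it is a constant vector $c$, so $(Tc)_i=\tau_ic_i=tc_i+o(1)$. Equation (\ref{eq:factor}) and the rest of the argument are unchanged. This proves Theorem 1.

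\paragraph{Proof of Theorem 2}
Put $\delta=1-\max(|a|,|b|)>0$. In law, $J=A+\sqrt\delta\,Z$. Here $A$ is given by (\ref{eq:gauss}) with $1\pm\tau_{ij}$ replaced by $1-\delta\pm\tau_{ij}$, and $Z$ is an independent complex Ginibre matrix with variances $1/N$. We use two known results, in which $\tr$ denotes a normalized trace and $*$-moments are traces of words in an operator and its adjoint.

(i) Suppose that the $*$-moments of $A$ converge almost surely to those of an operator $\mathsf A$ in a tracial von Neumann algebra. Then the empirical eigenvalue distribution of $A+\sqrt\delta Z$ converges almost surely to the Brown measure $\rho$ of $\mathsf A+\sqrt\delta\,\mathsf Z$, where $\mathsf Z$ is circular and $*$-free from $\mathsf A$ \cite{sniady}.

(ii) The support of this measure is the closure of $\{z:\ \tr|\mathsf A-z|^{-2}>1/\delta\}$, where $\tr|\mathsf A-z|^{-2}$ means the limit of $\tr(|\mathsf A-z|^2+\epsilon^2)^{-1}$ as $\epsilon\to0$ \cite{zhong}.

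Define $A_\free$ as in (\ref{eq:free}). Its trace is the normalized matrix trace of the vacuum expectation. Every Wick contraction of elements of $A$ and $A^\dagger$ is bounded in modulus by the corresponding GUE contraction. The genus expansion then shows that each $*$-moment of $A$ has variance $O(N^{-2})$, and mean within $O(N^{-2})$ of the $*$-moment of $A_\free$. Since $\|A_\free\|\le2$, any sequence has a subsequence along which all these moments converge to those of a bounded operator $\mathsf A$. We may assume that $\tav$ and $V$ converge as well. The Borel--Cantelli lemma gives the hypothesis of (i). This proves the existence of limits, and it suffices to prove (\ref{eq:inter}) and (\ref{eq:edge}) along such a subsequence.

Fix $0<\epsilon<1$ and a compact set $F$ disjoint from $\supp\rho$. Let
\[
R(z)=\tr\,(|A_\free-z|^2+\epsilon^2)^{-1}.
\]
By polynomial approximation, $R$ converges uniformly on $F$ to the same expression for $\mathsf A$. By (ii), this continuous limit is strictly below $1/\delta$ on $F$. Thus $R<1/\delta$ on $F$ for large $N$.

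Let $H$ now be (\ref{eq:herm}) with $A_\free$ in place of $X$, and let $\Gc$ be the vacuum expectation of $(i\epsilon-H)^{-1}$. For the free model the Dyson equation is exact \cite{lehner,ht}:
\[
\Gc^{-1}=\begin{bmatrix}i\epsilon&z\\\bar z&i\epsilon\end{bmatrix}
-\begin{bmatrix}\vev{A\Gc^{22}A^\dagger}&\vev{A\Gc^{21}A}\\
\vev{A^\dagger\Gc^{12}A^\dagger}&\vev{A^\dagger\Gc^{11}A}\end{bmatrix}.
\]
The four blocks of $\Gc$ are diagonal, because the law of $A$ is invariant under conjugation by diagonal unitary matrices. Block inversion of $i\epsilon-H$ gives $\Gc^{12}=(\Gc^{21})^\dagger$ and $\tr\Gc^{11}=\tr\Gc^{22}=-i\epsilon R$. With $c_i=\Gc^{21}_{ii}$ and $w=z\one-Tc$, the equation at node $i$ becomes
\[
\begin{bmatrix}\Gc^{11}_{ii}&\bar c_i\\c_i&\Gc^{22}_{ii}\end{bmatrix}
=\begin{bmatrix}iv&w_i\\\bar w_i&iv\end{bmatrix}^{-1},\qquad
v=\epsilon\,(1+(1-\delta)R).
\]
This gives (\ref{eq:self}), and averaging the upper left element gives $vm=\epsilon R$. Consequently, on $F$ and for large $N$,
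\begin{equation}
m=\frac{R}{1+(1-\delta)R}<1,\qquad v\le\frac\epsilon\delta .
\label{eq:small}
\end{equation}

First take $F=\{z\}$ with $z\notin\supp\rho$. Equations (\ref{eq:inner}) and (\ref{eq:small}) give $\max\{\phi_z(a),\phi_z(b)\}\ge1-\epsilon^2/\delta^2$ for every $\epsilon$. So $z$ is not an interior point of $E_a\cap E_b$. This set is the closure of its interior and the support is closed, which proves (\ref{eq:inter}).

Next let $\Lambda=\max(\supp\rho\cap\mathbb R)$. By (\ref{eq:inter}) and Theorem 1, $0<\Lambda<2$. Choose $x_0\in(\Lambda,2)$ and take $F=[x_0,2]$. On $F$ the vector $w$ is real by (\ref{eq:linear}), and $|w_i-x|\le\|c\|_1\le\sqrt m<1$. To apply (\ref{eq:real}), we show that almost all of the $w_i(x_0)$ are positive.

The derivative of the resolvent is $(i\epsilon-H)^{-1}(\partial_xH)(i\epsilon-H)^{-1}$, with $\|\partial_xH\|=1$. The Cauchy--Schwarz inequality, applied to its matrix elements and then to the average over nodes, gives $\|\partial_xc\|_1\le R$. Hence $|\partial_xw_i|\le1+R\le2/\delta$ on $F$. Call node $i$ bad if $w_i(x_0)\le0$. For a bad node, $w_i$ vanishes at some $x_i\in[x_0,1]$. Then $q_i\le5\epsilon^2/\delta^2$ on $[x_i,x_i+\epsilon]$, so
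\[
\int_{x_0}^2\frac{dx}{q_i}\ge\frac{\delta^2}{5\epsilon}.
\]
The average of the left side over all nodes is $\int_{x_0}^2m\,dx\le2$. The fraction of bad nodes is therefore at most $10\epsilon/\delta^2$.

At $x=x_0$ set $u_i=\sqrt{q_i}$. Then $0<u_i\le3+v$ and $[u^{-2}]=m<1$. If $i$ is not bad, $|u_i-w_i|\le v$ and $|1/u_i-c_i|\le v/q_i$. If $i$ is bad, these differences are at most $2u_i$ and $2/u_i$. Using the Cauchy--Schwarz inequality on the bad nodes, we get
\[
\|u-w\|_2+\|1/u-c\|_1=O(\sqrt\epsilon),
\]
with a constant depending only on $\delta$. By (\ref{eq:T}), the vector $u$ satisfies (\ref{eq:approx}) at $x_0$ with $\eta=O(\sqrt\epsilon)$. For small $\epsilon$ and large $N$, Eq.~(\ref{eq:real}) gives $x_0\ge1+\tav+V/8-O(\sqrt\epsilon)$. Letting $N\to\infty$, then $\epsilon\to0$, and then $x_0\to\Lambda$ proves (\ref{eq:edge}).

Along the subsequence, every neighborhood of $\Lambda$ contains an eigenvalue with probability tending to one. Every sequence has such a subsequence, so the last assertion of Theorem 2 follows.

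\begin{thebibliography}{99}
\bibitem{may} R. M. May, Nature \textbf{238}, 413 (1972).
\bibitem{scs} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{allesina} S. Allesina and S. Tang, Nature \textbf{483}, 205 (2012).
\bibitem{girko} V. L. Girko, Theory Probab. Appl. \textbf{30}, 677 (1986).
\bibitem{sommers} H. J. Sommers, A. Crisanti, H. Sompolinsky, and Y. Stein, Phys. Rev. Lett. \textbf{60}, 1895 (1988).
\bibitem{nguyen} H. Nguyen and S. O'Rourke, \emph{The elliptic law}, arXiv:1208.5883, Theorem 1.5. See also A. Naumov, arXiv:1201.1639.
\bibitem{orourke} S. O'Rourke and D. Renfrew, Electron. J. Probab. \textbf{19}, no. 43 (2014).
\bibitem{hansong} Y. Han and Z. Song, \emph{A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices}, arXiv:2611.25547.
\bibitem{ks} A. Kuczala and T. O. Sharpee, \emph{Eigenvalue spectra of large correlated random matrices}, arXiv:1610.09353.
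\bibitem{grilli} J. Grilli, T. Rogers, and S. Allesina, Nat. Commun. \textbf{7}, 12031 (2016).
\bibitem{patil} N. Patil, F. Aguirre-L\'opez, and J.-P. Bouchaud, \emph{The spectral boundary of block structured random matrices}, arXiv:2312.11149.
\bibitem{ekr} L. Erd\H{o}s, T. Kr\"uger, and D. Renfrew, \emph{Randomly coupled differential equations with elliptic correlations}, arXiv:1908.05178.
\bibitem{poley} L. Poley, T. Galla, and J. W. Baron, \emph{Eigenvalue spectra of finely structured random matrices}, arXiv:2311.02006, Eqs. (10) and (12).
\bibitem{aek} O. Ajanki, L. Erd\H{o}s, and T. Kr\"uger, \emph{Quadratic vector equations on complex upper half-plane}, Mem. Amer. Math. Soc. \textbf{261} (2019).
\bibitem{riser} J. Feinberg and R. Riser, \emph{Pseudo-Hermitian random matrix models: general formalism}, arXiv:2109.09221.
\bibitem{motzkin} T. S. Motzkin and E. G. Straus, Canad. J. Math. \textbf{17}, 533 (1965).
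\bibitem{hopping} J. Feinberg and A. Zee, Phys. Rev. E \textbf{59}, 6433 (1999).
\bibitem{lehner} F. Lehner, Amer. J. Math. \textbf{121}, 453 (1999).
\bibitem{bvh} T. Brailovskaya and R. van Handel, \emph{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. \textbf{34} (2024), arXiv:2201.05142, Sec. 2.3.2.
\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. \textbf{234}, 419 (2023).
\bibitem{fz} J. Feinberg and A. Zee, Nucl. Phys. B \textbf{504}, 579 (1997).
\bibitem{sniady} P. \'Sniady, \emph{Random regularization of Brown spectral measure}, J. Funct. Anal. \textbf{193}, 291 (2002), Theorem 6.
\bibitem{zhong} P. Zhong, arXiv:2108.09844, Theorem 4.2; S. Belinschi, Z. Yin, and P. Zhong, Adv. Math. \textbf{441}, 109562 (2024). We use the statement recorded in L. Erd\H{o}s and H. C. Ji, arXiv:2307.08626, Theorem 2.5.
\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen, Ann. of Math. \textbf{162}, 711 (2005).
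\end{thebibliography}

\end{document}
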